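# Causal Biases by Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of discrimination can be distorted by confounding, selection, measurement error, or interaction between sensitive attributes. Binkytė, Zhioua and Turki (2023) give closed forms for these four biases in binary and linear models, mostly by expanding two estimates separately and simplifying their difference. We derive the closed forms from one observation: each estimate is linear in the outcome. If the outcome is decomposed first, the shared terms cancel before anything is expanded. The general binary confounding theorem then follows from one identity, which also gives binary selection and interaction bias. The linear theorems need no path tracing, cofactors or partial correlations. We also show that the printed binary measurement formula is false, and prove a shorter, correct formula in the same parameters.

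## 1 Introduction

A fairness audit compares outcomes across the groups defined by a sensitive attribute. Its result depends on which other variables are adjusted for, so an auditor needs to know how far a wrong choice moves the estimate. Binkytė, Zhioua and Turki (2023), cited below as BZT, answer this with the closed forms in their Sections 4–7. They do not designate one statement as the main theorem. We give that role to their leading result, the binary confounding formula with arbitrary group sizes (their Theorem 4.2), and we also treat every other theorem in those sections.

Bias formulas have a long history. Splitting a difference of rates into a composition part and a rate part is due to Kitagawa (1955), Oaxaca (1973) and Blinder (1973). Arah et al. (2008) and VanderWeele and Arah (2011) give general confounding formulas, from which Arah (2026) derives bounds. Nguyen et al. (2019) quantify binary collider bias. For linear models, the standard tools are the formula of Cochran (1938), the theorem of Frisch and Waugh (1933), and path analysis (Pearl, 2013). Chernozhukov et al. (2021) study omitted variable bias for general linear functionals of a regression. Our argument draws on these ideas.

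The contribution of this paper is a single short derivation of the BZT formulas, based on decomposing the outcome before computing either estimate. It saves work in three places.

- **Binary confounding, selection and interaction.** The shortest earlier route we know specializes the VanderWeele–Arah formula, then eliminates one conditional probability and regroups. Our decomposition has the two summands of the BZT formula as its coefficients, so it needs no general formula and no regrouping. For confounding alone the saving over that route is modest. The same identity, however, also proves the interaction theorems.
- **Linear models.** No difference of two rational functions is simplified. With two confounders, one residual replaces a cofactor computation on a $4\times4$ correlation matrix.
- **Binary measurement.** We apply the confounding theorem twice. This replaces the effect restoration formula of Pearl (2010) and the reconstruction of the latent joint distribution behind it.

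Two BZT statements need qualification. Their Theorem 6.2 is false as printed, so we give a counterexample and prove a replacement. Their Theorems 7.6 and 7.7 hold as statements about effects, which is how their proofs read them, but need extra conditions as statements about least squares coefficients. We treat both readings. All the other theorems of their Sections 4–7 are proved at full strength.

## 2 Preliminaries

Throughout, $A$ is the sensitive variable and $Y$ the outcome. For a binary variable $X$, we write $x_i$ for the event $X=i$. Every conditioning event is assumed to have positive probability, as it must for the formulas to be defined.

Variances and covariances are written $\sigma_x^2$ and $\sigma_{xy}$, and are finite. For a possibly empty list of variables $\mathbf S$, let $\beta_{va.\mathbf s}$ be the coefficient of $A$ in the population least squares regression of $V$ on $1,A,\mathbf S$. Regressors are assumed not to be collinear. The next lemma is the Frisch–Waugh identity.

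**Lemma 2.1.** *Let $\tilde A$ be the residual of the regression of $A$ on $1,\mathbf S$. Then*
$$\beta_{va.\mathbf s}=\frac{\operatorname{Cov}(V,\tilde A)}{\operatorname{Cov}(A,\tilde A)}.\tag{1}$$

*Proof.* Write $V=c+\beta_{va.\mathbf s}A+\mathbf b\cdot\mathbf S+e$, with $e$ uncorrelated with $A$ and $\mathbf S$. Take the covariance with $\tilde A$, which is uncorrelated with $\mathbf S$ and with $e$. ∎

Thus $V\mapsto\beta_{va.\mathbf s}$ is linear and sends $A$ to $1$. It sends to $0$ each member of $\mathbf S$, and each variable uncorrelated with both $A$ and $\mathbf S$. For a single variable $X$, we have $\tilde A=A-(\sigma_{xa}/\sigma_x^2)X$ up to a constant, so
$$\beta_{va.x}=\frac{\sigma_x^2\sigma_{va}-\sigma_{vx}\sigma_{xa}}{\sigma_a^2\sigma_x^2-\sigma_{xa}^2}.\tag{2}$$

### 2.1 Statistical Disparity

**Definition 2.2.** For binary $A,Y,X$, the crude and adjusted disparities are
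$$\mathit{StatDisp}=\mathbb P(y_1|a_1)-\mathbb P(y_1|a_0),$$
$$\mathit{StatDisp}_X=\sum_x\big(\mathbb P(y_1|a_1,x)-\mathbb P(y_1|a_0,x)\big)\,\mathbb P(x).$$

## 3 Types of Bias

We use the four structures of BZT, each of which contains the edge $A\to Y$.

- **Confounding.** A common cause $A\leftarrow Z\to Y$ is ignored. In this graph the average causal effect equals $\mathit{StatDisp}_Z$, by the back-door formula (Pearl, 2009).
- **Selection.** A common effect $A\to W\leftarrow Y$ is adjusted for.
- **Measurement.** The confounder $Z$ is replaced by a proxy $T$ whose only parent is $Z$.
- **Interaction.** A second sensitive variable $B$ modifies the effect of $A$.

**Definition 3.1.** The first three biases are the following differences. Interaction bias is defined in Section 7.

| | Binary model | Linear model |
|---|---|---|
| $\mathit{ConfBias}$ | $\mathit{StatDisp}-\mathit{StatDisp}_Z$ | $\beta_{ya}-\beta_{ya.z}$ |
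| $\mathit{SelBias}$ | $\mathit{StatDisp}_W-\mathit{StatDisp}$ | $\beta_{ya.w}-\beta_{ya}$ |
| $\mathit{MeasBias}$ | $\mathit{StatDisp}_T-\mathit{StatDisp}_Z$ | $\beta_{ya.t}-\beta_{ya.z}$ |

In each linear model of Sections 4–6, the root variables and the noise terms $U_a,U_y,U_w,U_t$ are pairwise uncorrelated. The BZT corollaries for standardized variables follow from the theorems below by setting the variances of $A,Y,Z,W,T$ to $1$.

## 4 Confounding Bias

### 4.1 Binary Model Case

**Theorem 4.1** (main theorem; BZT, Theorem 4.2). *Let*
$$\alpha=\mathbb P(y_1|a_0,z_0),\quad\beta=\mathbb P(y_1|a_0,z_1),\quad\gamma=\mathbb P(y_1|a_1,z_0),\quad\delta=\mathbb P(y_1|a_1,z_1).$$
*Then*
$$\mathit{ConfBias}=\big(1-\mathbb P(z_0|a_0)-\mathbb P(z_1)\big)\Big(\alpha-\beta-\gamma+\delta+\frac{\gamma-\delta}{\mathbb P(a_1)}\Big).$$

*Proof.* Put $p=\mathbb P(z_1)$, $p_i=\mathbb P(z_1|a_i)$ and $I=\alpha-\beta-\gamma+\delta$. The gap between the two groups in stratum $Z$ is $G=\gamma-\alpha+IZ$. Thus $\mathit{StatDisp}_Z=\mathbb E[G]$, and
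$$\mathbb P(y_1|A,Z)=\gamma+(\delta-\gamma)Z-(1-A)G.$$
Taking the difference of the two group means gives
$$\mathit{StatDisp}=\mathbb E[G|a_0]+(\gamma-\delta)(p_0-p_1).\tag{3}$$
Hence $\mathit{ConfBias}=I(p_0-p)+(\gamma-\delta)(p_0-p_1)$. This is the claim, because $p_0-p$ is its first factor and $p_0-p=\mathbb P(a_1)(p_0-p_1)$ by total probability. ∎

Equation (3) is a decomposition of Kitagawa–Oaxaca–Blinder type. The proof never uses the direction of an edge, so it computes $\mathit{StatDisp}-\mathit{StatDisp}_X$ for every binary $X$.

Substituting $\mathbb P(a_1)=\frac12$ gives the balanced case.

**Corollary 4.2** (BZT, Theorem 4.3). *If $\mathbb P(a_1)=\frac12$, then*
$$\mathit{ConfBias}=\big(1-\mathbb P(z_0|a_0)-\mathbb P(z_1)\big)(\alpha-\beta+\gamma-\delta).$$

### 4.2 Linear Model Case

**Theorem 4.3** (BZT, Theorem 4.4). *Let $A=\beta Z+U_a$ and $Y=\alpha A+\gamma Z+U_y$. Then*
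$$\mathit{ConfBias}=\frac{\sigma_{za}\big(\sigma_{yz}-\frac{\sigma_{ya}}{\sigma_a^2}\sigma_{za}\big)}{\sigma_a^2\sigma_z^2-\sigma_{za}^2}=\frac{\sigma_z^2}{\sigma_a^2}\beta\gamma.$$

*Proof.* Write $Y=\beta_{ya}A+U$, so that $\sigma_{ua}=0$. For any variable $X$, linearity and (2) give
$$\beta_{ya}-\beta_{ya.x}=-\beta_{ua.x}=\frac{\sigma_{xa}\sigma_{ux}}{\sigma_a^2\sigma_x^2-\sigma_{xa}^2},\qquad\sigma_{ux}=\sigma_{yx}-\frac{\sigma_{ya}}{\sigma_a^2}\sigma_{xa}.\tag{4}$$
Taking $X=Z$ gives the first expression. For the second, linearity applied to the equation for $Y$ gives $\beta_{ya.z}=\alpha$ and $\beta_{ya}=\alpha+\gamma\sigma_{za}/\sigma_a^2$, where $\sigma_{za}=\beta\sigma_z^2$. ∎

**Theorem 4.4** (BZT, Theorem 4.6). *Let $A=\beta Z+\delta W+U_a$ and $Y=\alpha A+\gamma Z+\lambda W+U_y$. Suppose that $A,Y,Z,W$ are standardized and that the confounders $Z,W$ are uncorrelated. Then the confounding bias is*
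$$\beta_{ya}-\beta_{ya.zw}=\frac{\sigma_{za}\sigma_{yz}+\sigma_{wa}\sigma_{yw}-\sigma_{ya}(\sigma_{za}^2+\sigma_{wa}^2)}{1-\sigma_{za}^2-\sigma_{wa}^2}=\beta\gamma+\delta\lambda.$$

*Proof.* Here $U=Y-\sigma_{ya}A$ and $\tilde A=A-\sigma_{za}Z-\sigma_{wa}W$. By (1), the bias is $-\operatorname{Cov}(U,\tilde A)/\operatorname{Cov}(A,\tilde A)$, which is the first expression. By linearity, $\beta_{ya.zw}=\alpha$ and $\beta_{ya}=\alpha+\gamma\sigma_{za}+\lambda\sigma_{wa}$, where $\sigma_{za}=\beta$ and $\sigma_{wa}=\delta$. ∎

## 5 Selection Bias

### 5.1 Binary Model Case

**Theorem 5.1** (BZT, Theorem 5.2). *Define $\alpha,\beta,\gamma,\delta$ as in Theorem 4.1, with $W$ in place of $Z$. If $\mathbb P(a_1)=\frac12$, then*
$$\mathit{SelBias}=\big(1-\mathbb P(w_0|a_0)-\mathbb P(w_1)\big)(-\alpha+\beta-\gamma+\delta).$$

*Proof.* Apply the identity of Corollary 4.2 to $W$ and change the sign. ∎

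This reduction is the one BZT use. Starting from Theorem 4.1 instead covers unequal groups.

### 5.2 Linear Model Case

**Theorem 5.2** (BZT, Theorem 5.3). *Let $Y=\alpha A+U_y$ and $W=\eta A+\epsilon Y+U_w$. Then*
$$\mathit{SelBias}=\frac{\frac{\sigma_{ya}}{\sigma_a^2}\sigma_{wa}^2-\sigma_{wa}\sigma_{yw}}{\sigma_a^2\sigma_w^2-\sigma_{wa}^2}=\epsilon\,\frac{\sigma_a^2(\eta+\alpha\epsilon)(\alpha^2\sigma_a^2-\sigma_y^2)}{\sigma_a^2\sigma_w^2-\sigma_a^4(\eta+\alpha\epsilon)^2}.$$

*Proof.* The first expression is the negative of (4) at $X=W$. In that equation $U=U_y$, and $W=(\eta+\alpha\epsilon)A+\epsilon U+U_w$. Hence $\sigma_{wa}=\sigma_a^2(\eta+\alpha\epsilon)$ and $\sigma_{uw}=\epsilon\sigma_u^2=\epsilon(\sigma_y^2-\alpha^2\sigma_a^2)$, which gives the second expression. ∎

BZT print the last numerator multiplied out into four terms.

## 6 Measurement Bias

### 6.1 Binary Model Case

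In this structure $T$ is independent of $(A,Y)$ given $Z$. Put
$$e_0=\mathbb P(t_1|z_0),\qquad e_1=\mathbb P(t_0|z_1),\qquad\kappa=1-e_0-e_1.$$
As in BZT, let $\epsilon=\mathbb P(t_1)$ and $\tau=\mathbb P(t_0|a_0)$, and define $\alpha,\beta,\gamma,\delta$ as in Theorem 4.1 with $T$ in place of $Z$.

**Theorem 6.1** (replaces BZT, Theorem 6.2). *Let $q_i=\mathbb P(t_1|a_i)$ and*
$$r_i=\Big(1-\frac{e_0}{q_i}\Big)\Big(1-\frac{e_1}{1-q_i}\Big).$$
*If $\kappa\ne0$, then*
$$\mathit{MeasBias}=(1-\tau-\epsilon)\left[(\alpha-\beta)\Big(\frac1{r_0}-1\Big)+\frac{\mathbb P(a_0)}{\mathbb P(a_1)}(\gamma-\delta)\Big(\frac1{r_1}-1\Big)\right].$$
*For the balanced groups considered by BZT, $q_0=1-\tau$ and $q_1=2\epsilon+\tau-1$.*

*Proof.* Let $\operatorname{Cov}_i$ and $\operatorname{Var}_i$ be conditional on $a_i$. For binary $X$,
$$\mathbb P(y_1|a_i,x_1)-\mathbb P(y_1|a_i,x_0)=\operatorname{Cov}_i(Y,X)/\operatorname{Var}_i(X).$$
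So Theorem 4.1 reads $\mathit{StatDisp}-\mathit{StatDisp}_X=C_0(X)+C_1(X)$, where
$$C_i(X)=\frac{\mathbb P(a_0)}{\mathbb P(a_i)}\big(\mathbb E[X]-\mathbb E[X|a_0]\big)\frac{\operatorname{Cov}_i(Y,X)}{\operatorname{Var}_i(X)}.$$

Since $\mathbb E[T|A,Y,Z]=e_0+\kappa Z$, replacing $Z$ by $T$ multiplies both the difference of means and the covariance by $\kappa$. It therefore multiplies $C_i$ by
$$\frac{\kappa^2\operatorname{Var}_i(Z)}{\operatorname{Var}_i(T)}=\frac{\kappa p_i\cdot\kappa(1-p_i)}{q_i(1-q_i)}=\frac{(q_i-e_0)(1-q_i-e_1)}{q_i(1-q_i)}=r_i,\tag{5}$$
where $p_i=\mathbb P(z_1|a_i)$ and $q_i=e_0+\kappa p_i$. Subtracting the two instances of Theorem 4.1 gives
$$\mathit{MeasBias}=\sum_i\big(C_i(Z)-C_i(T)\big)=\sum_i(1-r_i)\,C_i(Z).\tag{6}$$
If $\kappa\neq0$, then $r_i>0$ by (5), and the sum equals $\sum_i(1/r_i-1)\,C_i(T)$. This is the claim. ∎

Equation (6) also holds for $\kappa=0$, but in that case the law of $(A,Y,T)$ and the error rates do not determine the bias. To see this, let $A$ be a fair coin, let $\mathbb P(y_1|a_0)=\frac14$ and $\mathbb P(y_1|a_1)=\frac34$, and let $T$ be an independent fair coin. The bias is $\frac12$ if $Z=Y$, and $0$ if $Z$ is a further independent fair coin.

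**The printed formula is false.** For balanced groups, BZT state that the bias equals
$$\begin{aligned}&\epsilon(\delta-\beta)+(1-\epsilon)(\gamma-\alpha)-\epsilon\big(\delta-\beta+4e_0(\beta-\delta+\gamma\Theta+\gamma\Psi)\big)Q\\&\quad-(1-\epsilon)\big(\gamma-\alpha+4e_1(\alpha-\gamma+\delta+\delta\Psi^{-1}+\beta\Theta^{-1})\big)R,\end{aligned}$$
where
$$Q=\frac{1-e_1/\epsilon}{1-e_1/(2\epsilon)},\qquad R=\frac{1-e_0/(1-\epsilon)}{1-e_0/(2-2\epsilon)},\qquad\Psi=\frac{1-\tau}{\tau}.$$
They do not define $\Theta$. Their proof has $\Phi=(\epsilon+\frac\tau2-1)/(\epsilon+\frac\tau2-\frac12)$ in its place.

Let $A$ be a fair coin and $Y=A$. Let $Z$ be independent of $A$ with $\mathbb P(z_1)=\frac23$, and take $e_0=0$ and $e_1=\frac14$. Both adjusted disparities equal $1$, so the bias is $0$. The parameters are
$$\alpha=\beta=0,\quad\gamma=\delta=1,\quad\epsilon=\tau=\tfrac12,\quad\Psi=R=1,\quad Q=\tfrac23.$$
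For every nonzero $\Theta$, the printed expression equals $1-\frac13-1=-\frac13$. With $\Theta=\Phi$, both sides are continuous at this point, so the discrepancy persists in nearby models in which every edge is active.

### 6.2 Linear Model Case

**Theorem 6.2** (BZT, Theorem 6.3). *Add $T=\lambda Z+U_t$ to the model of Theorem 4.3. Then*
$$\mathit{MeasBias}=\frac{\sigma_z^2\beta\gamma\,(\sigma_t^2-\sigma_z^2\lambda^2)}{\sigma_a^2\sigma_t^2-\sigma_z^4\lambda^2\beta^2}.$$

*Proof.* By linearity, $\beta_{ya.t}=\alpha+\gamma\beta_{za.t}$ and $\beta_{ya.z}=\alpha$. The bias is therefore $\gamma\beta_{za.t}$. Apply (2) with $\sigma_{za}=\beta\sigma_z^2$, $\sigma_{zt}=\lambda\sigma_z^2$ and $\sigma_{ta}=\lambda\beta\sigma_z^2$. ∎

## 7 Interaction Bias

### 7.1 Binary Model Case

Define $\alpha,\beta,\gamma,\delta,I,G$ as in Theorem 4.1 and its proof, with $B$ in place of $Z$. Then $I$ is the quantity that BZT call $\mathit{Interaction}(A,B)$. Their interaction-free effects of $A$ and $B$ are $\gamma-\alpha$ and $\beta-\alpha$, and their joint disparity is $\delta-\alpha$.

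**Definition 7.1.** The intersectional and individual interaction biases are
$$\mathit{IntBias}(Y,A,B)=(\delta-\alpha)-(\gamma-\alpha)-(\beta-\alpha),$$
$$\mathit{IntBias}(Y,A)=\mathit{StatDisp}-(\gamma-\alpha).$$

**Theorem 7.2** (BZT, Theorems 7.2 and 7.4). *We have $\mathit{IntBias}(Y,A,B)=I$ and*
$$\mathit{IntBias}(Y,A)=I\,\mathbb P(b_1|a_0)+(\gamma-\delta)\big(\mathbb P(b_1|a_0)-\mathbb P(b_1|a_1)\big).$$
*In particular, $\mathit{IntBias}(Y,A)=I\,\mathbb P(b_1)$ when $A$ and $B$ are independent, as BZT assume in their proof.*

*Proof.* The first equality is the definition of $I$. The second is (3) with $G=\gamma-\alpha+IB$. ∎

### 7.2 Linear Model Case

Let $A,B$ be binary, let $C$ be a vector of covariates, and let
$$Y=\beta_0+\beta_1A+\beta_2B+\beta_3AB+\beta_4\cdot C.$$
Theorems 7.6 and 7.7 of BZT give $\beta_3$ as the intersectional bias and $\beta_3\mathbb P(b_1)$ as the individual bias. Their proofs compare effects. Their notation refers to the coefficients $\beta_1',\beta_2'$ of a model without the product term.

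**Theorem 7.3.**

1. *With $C$ held fixed, the joint effect of $A$ and $B$ exceeds $\beta_1+\beta_2$ by $\beta_3$. With $B$ and $C$ held fixed, the average effect of $A$ exceeds $\beta_1$ by $\beta_3\mathbb P(b_1)$.*
2. *Let $A,B,C$ be mutually independent, and let $\beta_1',\beta_2'$ be the coefficients of $A,B$ in the least squares regression of $Y$ on $1,A,B,C$. Then $\beta_1'-\beta_1=\beta_3\mathbb P(b_1)$ and $\beta_2'-\beta_2=\beta_3\mathbb P(a_1)$.*

*Proof.* Moving $(A,B)$ from $(0,0)$ to $(1,1)$ adds $\beta_1+\beta_2+\beta_3$ to $Y$. Moving $A$ alone adds $\beta_1+\beta_3B$, whose mean is $\beta_1+\beta_3\mathbb P(b_1)$. This proves the first part.

For the second, write
$$AB=\mathbb P(b_1)A+\mathbb P(a_1)B-\mathbb P(a_1)\mathbb P(b_1)+(A-\mathbb E[A])(B-\mathbb E[B]).$$
By independence, the last term is uncorrelated with $A$, $B$ and $C$. Linearity gives both coefficients. ∎

In the setting of the second part, $(\beta_1'+\beta_2')-(\beta_1+\beta_2)=\beta_3$ therefore holds exactly when $\beta_3=0$ or $\mathbb P(a_1)+\mathbb P(b_1)=1$. Independence cannot simply be dropped. If $(A,B)$ is uniform on $\{(0,0),(1,0),(0,1)\}$, then $AB=0$ and $\beta_1'=\beta_1$, although $\mathbb P(b_1)=\frac13$.

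## 8 Bias Analysis

### 8.1 Binary Case

Since $\operatorname{Cov}_i(Z,T)=\kappa\operatorname{Var}_i(Z)$, equation (5) identifies $r_i$ as the squared correlation of $Z$ and $T$ in group $a_i$. By (6), adjusting for the proxy removes exactly the fraction $r_i\in[0,1]$ of that group's contribution to the confounding bias.

If $Z$ moves the outcome in the same direction in both groups, then $C_0(Z)$ and $C_1(Z)$ have the same sign. In that case $\mathit{MeasBias}$ lies between $0$ and $\mathit{ConfBias}$. This recovers the risk difference case of the attenuation theorem of Ogburn and VanderWeele (2012), which Zhang and Lee (2024) generalize.

The rescaling of a slope under binary misclassification goes back to Aigner (1973). Nab et al. (2019) give exact bias expressions for an additive outcome model in terms of latent parameters, and the recent preprint arXiv:2612.27788 compares the bias with and without a binary proxy. We claim no priority for (6) itself.

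### 8.2 Linear Case

Theorems 4.3 and 6.2 give
$$\mathit{MeasBias}=\frac{\operatorname{Var}(U_t)}{\sigma_t^2-\sigma_{ta}^2/\sigma_a^2}\,\mathit{ConfBias}.$$
The numerator is the residual variance of $T$ after regression on $A$ and $Z$, and the denominator is its residual variance after regression on $A$. The ratio is thus one minus the squared partial correlation of $Z$ and $T$ given $A$. This is the classical result on proxies of McCallum (1972) and Wickens (1972), and (6) is its binary counterpart.

## 9 Conclusion

The binary closed forms of BZT rest on one decomposition of the outcome, which yields (3). The linear ones rest on the linearity of a regression coefficient. Using these facts before expanding removes nearly all of the algebra. It also corrects the binary measurement formula, extends it to unequal groups, and extends the binary interaction formula to dependent sensitive variables.
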